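# Optimal δ-Correct Algorithm Configuration for Heavy-Tailed Runtimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many configurations of a solver, we consider the problem of selecting a good one, with error probability at most δ, in the least total running time. Runtimes may be heavy-tailed or infinite, and any run may be cut short. Existing procedures have instance-dependent upper bounds, but the time that a given instance requires has remained unknown. We determine it exactly as δ → 0, for both the runtime and the utilitarian objectives of the literature. It is given by a KL projection of censored runtime distributions, and one procedure attains it on every instance. For every δ, the same procedure finds the configuration of highest utility within logarithmic factors of the time of any competitor, even one tailored to the instance. When approximate answers are allowed, an extra factor of the number of configurations suffices and cannot in general be avoided.

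## 1 Introduction

Given $K$ configurations of a solver, a *configuration procedure* runs them on random inputs and eventually returns one. It may stop a run at a *captime* of its choice, and then learns only that the run needed longer. The procedure is $\delta$-correct if it returns an incorrect configuration with probability at most $\delta$. Its cost is the total time spent.

The problem has been studied under two objectives. For *runtime*, Kleinberg et al. (2017) give a procedure that is nearly optimal in the worst case. Weisz et al. (2018, 2019) and Kleinberg et al. (2019) obtain instance-dependent upper bounds. For *utility*, Graham et al. (2023) propose Utilitarian Procrastination. They prove separate lower bounds on the number of runs and on the captime for hard instances, and leave better choices of captime to future work. The later procedures OUP and COUP (Graham and Leyton-Brown, 2025; Graham et al., 2025) improve the allocation and the confidence bounds.

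To our knowledge, none of these works gives a matching lower bound on total time for every instance. Two questions therefore remain: how much time does an instance need, and can a procedure attain this without knowing the instance?

Our approach comes from Agrawal, Juneja and Glynn (2020), who study best-arm selection from uncensored heavy-tailed samples. They measure evidence by minimizing KL divergence in its second argument over a nonparametric set of alternatives. The minimizer may put mass where no sample has fallen. Selection is impossible if far-away mass can change the answer at no cost. Once this is excluded, the projection gives both the lower bound and the stopping statistic. In our problem the procedure itself chooses how much of the tail to see, and pays for it.

**Contributions.** Our main result is that the optimal expected time on an instance $P$ is

$$(T^*(P)+o(1))\log(1/\delta),$$

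where $T^*$ is defined by a censored KL projection (Theorems 3 and 9). It holds for all runtime distributions and for a class of goals containing both objectives. The lower bound allows runs to be paused and resumed. Our procedures do not need this ability.

We also give a guarantee for every $\delta$ (Theorem 8). For exact utility maximization, our expected time is within logarithmic factors of that of every $1/10$-correct procedure on the same instance. For approximate goals we lose at most a further factor $K$, which is necessary in general (Proposition 2). This factor disappears if the competitor must screen all the configurations.

The improvement over existing procedures can be polynomial. On a simple instance with gap $\Delta$, keeping one captime per configuration costs order $\Delta^{-3}\log(1/\delta)$, while order $\Delta^{-2}\log(1/\delta)$ suffices (Proposition 4).

Characteristic times go back to Chernoff (1959). Garivier and Kaufmann (2016) and Degenne and Koolen (2019) attain them for parametric bandits, and Poiani et al. (2024) do so with finitely many fidelities of known cost. Here there are infinitely many captimes, their costs are random and unknown, and the distributions are unrestricted. Combining cheap and expensive samples is also the principle of multilevel Monte Carlo (Giles, 2008).

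**Roadmap.** Section 2 gives the model and an impossibility result. Section 3 develops the lower bounds, and Section 4 the algorithms. Proof ideas accompany the statements, and the remaining details are in the appendices.

## 2 Background and an Impossibility Result

Time is counted in ticks. A runtime $T$ takes values in $\{1,2,\dots\}\cup\{\infty\}$. For its law $P$, write

$$S_t=P(T\ge t),\qquad h_t=P(T=t\mid T\ge t),\qquad c_P(\kappa)=\mathbb E\min(T,\kappa)=\sum_{t\le\kappa}S_t .$$

We call $h_t$ the hazard at age $t$, and set $h_t=1$ if $S_t=0$. Write $P\preceq Q$ if $Q$ is faster, that is, $P(T\le t)\le Q(T\le t)$ for all $t$. Let $d(p,q)$ be the Bernoulli KL divergence. Throughout, $K\ge2$, $\delta\le1/10$, $L=\log(1/\delta)$, and $C$ is a universal constant that may change between lines.

An instance is a vector $P=(P_1,\dots,P_K)$ of laws. At each tick a procedure starts a new run or advances an unfinished one, and sees whether it finishes. Distinct runs are independent. Let $\tau$ be the total number of ticks. A procedure is $\delta$-correct if, on every instance, it stops with an incorrect answer with probability at most $\delta$.

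A *goal* is a pair $f\ge g$ of extended-real scores on laws, both nondecreasing under $\preceq$. Configuration $i$ is *correct* if

$$f(P_i)\ge g(P_j)\quad\text{for all }j\ne i .$$

Let $\mathrm{Alt}_i$ be the set of instances on which $i$ is incorrect. The two standard objectives have this form.

* **Utility.** Let $u$ be nonincreasing with values in $[0,1]$ and $u(t)\to u(\infty)=0$. Put $U(P)=\mathbb E\,u(T)$. For $0\le\epsilon<u(1)$, take $f=U+\epsilon$ and $g=U$.
* **Runtime.** Put $R_\gamma(P)=\min\{c_P(\kappa):1\le\kappa\le\infty,\ P(T>\kappa)\le\gamma\}$. For $\epsilon\ge0$, $0<\gamma<1$ and $0\le\gamma'\le\gamma$, take $f=-R_\gamma$ and $g=-(1+\epsilon)R_{\gamma'}$. The criterion of Kleinberg et al. (2017) has $\gamma'=0$, and that of Weisz et al. (2019) has $\gamma'=\gamma/2$.

Agrawal et al. exclude cheap changes in the far tail by a moment bound. Here the goal itself excludes them. Say that an instance $Q'$ *$\eta$-covers* $Q$ if, for all $a$ and all finite $t$,

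$$Q'_a(T=t)\ge(1-\eta)^tQ_a(T=t),\qquad Q'_a(T>t)\ge(1-\eta)^tQ_a(T>t).$$

Two instances *agree up to age $M$* if each configuration has the same probabilities of the runtimes $1,\dots,M$ in both. A goal is *tail-insensitive* if for every $\eta\in(0,1)$ there is an $M$ such that, for all $i$, every instance that agrees up to age $M$ with a member of $\mathrm{Alt}_i$ is $\eta$-covered by a member of $\mathrm{Alt}_i$.

**Lemma 1.** *The utility and runtime goals are tail-insensitive.*

At fixed confidence we use two benchmarks. Let $\mathrm{OPT}(P)$ be the infimum of $\mathbb E_P\tau$ over all $1/10$-correct procedures, including those designed with $P$ in mind.

A *screening* procedure returns a set. On every instance, each maximizer of $g$ must be omitted with probability at most $1/10$, and each incorrect configuration must be included with probability at most $1/10$. Let $\mathrm{SCR}(P)$ be the infimum of $\mathbb E_P\tau$ over screening procedures. Set

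$$H(P)=K+\min\{K\cdot\mathrm{OPT}(P),\ \mathrm{SCR}(P)\}.$$

**Proposition 2.**

*(a) For the utility goal with $\epsilon=0$, $H(P)\le K+\mathrm{OPT}(P)$.*

*(b) Let $u(t)=\mathbf 1\{t\le\bar\kappa\}$, $\epsilon=1/2$ and $K\ge4$. For every $1/10$-correct procedure there is an instance with $\mathrm{OPT}(P)\le5\bar\kappa$ and $\mathbb E_P\tau\ge K\bar\kappa/10$.*

Part (b) reflects the gap between verifying a good answer and searching for one (compare Katz-Samuels and Jamieson, 2020). It shows that the factor $K$ in $H$ cannot be dropped.

## 3 Lower Bound

Let $P_a^\kappa$ be the law of what a run with captime $\kappa$ reveals, on the outcomes $1,\dots,\kappa$ and "$>\kappa$". A *design* is a finitely supported array $w=(w_{a,\kappa})\ge0$. Define

$$\mathrm{cost}_P(w)=\sum_{a,\kappa}w_{a,\kappa}\,c_{P_a}(\kappa),\qquad 
\mathrm{KL}^i_{\inf}(w,P)=\inf_{Q\in\mathrm{Alt}_i}\sum_{a,\kappa}w_{a,\kappa}\,\mathrm{KL}(P_a^\kappa,Q_a^\kappa),$$

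and, with $\inf\emptyset=\infty$,

$$T^*(P)=\inf\big\{\mathrm{cost}_P(w):\ \mathrm{KL}^i_{\inf}(w,P)\ge1\text{ for some }i\big\}.$$

**Theorem 3.** *For a tail-insensitive goal, every family of $\delta$-correct procedures satisfies*

$$\liminf_{\delta\to0}\frac{\mathbb E_P\tau}{\log(1/\delta)}\ge T^*(P)\quad\text{for every }P.$$

*Proof sketch.* Tail-insensitivity lets us use alternatives that differ from $P$ only in the first $M$ hazards. By compactness, finitely many of them defeat every design that is too cheap. We then change measure along the realized transcript. See Appendix B.1.

### 3.1 Understanding the Lower Bound

Put $n_{a,t}=S_{a,t}\sum_{\kappa\ge t}w_{a,\kappa}$, the expected number of ticks executed at age $t$. The arrays obtained in this way are exactly the finitely supported $n\ge0$ with

$$n_{a,t+1}\le(1-h_{a,t})\,n_{a,t}.\tag{1}$$

Indeed, (1) says that $n_{a,t}/S_{a,t}$ is nonincreasing, and its decrements recover $w$. If $Q$ has hazards $q$, the chain rule gives

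$$\mathrm{cost}_P(w)=\sum_{a,t}n_{a,t},\qquad \sum_{a,\kappa}w_{a,\kappa}\mathrm{KL}(P_a^\kappa,Q_a^\kappa)=\sum_{a,t}n_{a,t}\,d(h_{a,t},q_{a,t})=:I(n,Q).$$

For the utility goal and captimes at most $M$, the projection against a rival $j$ is a finite convex program. It places the unseen mass of $Q_j$ at $M+1$ and that of $Q_i$ at $\infty$.

Excluding an unseen atom can take far fewer runs than estimating a visible one, so good designs mix captimes. Call a procedure *single-cap* if, when it stops, all unfinished runs of a configuration have the same age. Utilitarian Procrastination, OUP and COUP have this property, since they rerun all timed-out inputs when they double a captime.

**Proposition 4.** *Let $u(t)=\mathbf 1\{t\le\bar\kappa\}$ with $\bar\kappa\ge2$, $\epsilon=0$, $K=2$ and $0<\Delta\le1/8$. Let both runtimes lie in $\{1,\infty\}$, with $P_1(T=1)=\frac12+\Delta$ and $P_2(T=1)=\frac12$. Then*

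$$T^*(P)\le16/\Delta^2+2\bar\kappa/\Delta,$$

*while $\delta$-correct single-cap procedures have $\liminf_{\delta\to0}\mathbb E_P\tau/L\ge\bar\kappa/(22\Delta^2)$.*

Taking $\bar\kappa=1/\Delta$ gives the separation stated in the introduction.

### 3.2 A Lower Bound at Fixed Confidence

We next construct two alternatives per configuration that serve for all goals at once.

Split the ages into blocks $J_0=\{1\}$ and $J_\ell=\{2^{\ell-1}+1,\dots,2^\ell\}$. For a law $P$, let $\sigma_\ell=P(T\ge\min J_\ell)$. For $t\in J_\ell$, let $F_\ell(t)=P(T\le t\mid T\ge\min J_\ell)$, taken to be $1$ if $\sigma_\ell=0$. Then

$$P(T>t)=(1-F_\ell(t))\prod_{k<\ell}(1-F_k(2^k)),\qquad t\in J_\ell.\tag{2}$$

Conversely, any nondecreasing functions $F_\ell:J_\ell\to[0,1]$ define a law through (2), and raising them makes it faster.

If time $b$ is spent at captime $2^\ell$, the number of runs that enter $J_\ell$ is about

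$$\nu_\ell(b)=\frac{b\,\sigma_\ell}{c_P(2^\ell)}\le\min\{b,\ 2^{1-\ell}b\}.\tag{3}$$

Let $\theta(p)=\arcsin\sqrt p$ and $\phi_r(p)=\sin^2(\theta(p)+r)$, with the angle clipped to $[0,\pi/2]$. The *envelopes* $P^\pm(b)$ are the laws with block functions $\phi_{\pm r_\ell}(F_\ell)$, where $r_\ell=2/\sqrt{\nu_\ell(b)}$. Thus $P^-(b)\preceq P\preceq P^+(b)$. When $\nu_\ell(b)\le1$, their block functions are $0$ and $1$.

Although an envelope moves every quantile at once, it stays close to the original law. Write $D_H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

**Lemma 5.** *Let $p$ be a law on a finite ordered set, and let $0<r\le1$. Let $q$ be obtained by applying $\phi_r$, or $\phi_{-r}$, to the distribution function of $p$ at all points but the last. Then $D_H^2(p,q)\le7r^2\log(e/r)$.*

For budgets $b\in[1,\infty)^K$, put $|b|=\sum_ab_a$, $f_a^-=f(P_a^-(b_a))$ and $g_a^+=g(P_a^+(b_a))$. Call $i$ *accepted* if $f_i^-\ge g_j^+$ for all $j\ne i$, and *rejected* if $g_i^+<\max_ag(P_a)$. Call $b$ a *certificate* if one of the following holds:

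* **(C1)** all $b_a$ are equal and some configuration is accepted;
* **(C2)** every configuration is accepted or rejected.

**Proposition 6.** *For every goal and every instance with $H=H(P)<\infty$, there is a certificate with $|b|\le CH\log^3H$.*

*Proof sketch.* By Lemma 5, a competitor cannot distinguish $P_a$ from envelopes whose budget exceeds its own by logarithmic factors. Without a certificate, these envelopes form two instances that require opposite decisions. See Appendix B.4.

## 4 The Optimal Algorithm and its Guarantees

### 4.1 Racing with Empirical Envelopes

A *probe* of a configuration takes a power of two $B$ and a level $\beta\ge1$. For each $\ell$ with $2^\ell\le B$, it starts fresh runs with captime $2^\ell$, one after another, until their total time is at least $B$. Its cost is at most $2B(1+\log_2B)$.

Let $N_\ell$ be the number of runs at captime $2^\ell$ that enter $J_\ell$, and let $\hat F_\ell$ be their empirical distribution function. The probe returns the laws $\hat P^-$ and $\hat P^+$ whose block functions are the endpoints of

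$$\{q\in[0,1]:N_\ell\,d(\hat F_\ell(t),q)\le\beta\}.$$

The interval is $[0,1]$ for a block without data, and its endpoints are nondecreasing in $t$. It inverts the KL projection for the indicator of $\{T\le t\}$, as in the bands of Berk and Jones (1979) and Owen (1995). Spending equal time at each dyadic captime follows Luby et al. (1993).

**Lemma 7.** *With probability at least $1-4B^2e^{-\beta}$, a probe of a configuration with law $P$ satisfies*

$$P^-\big(B/(16\beta)\big)\preceq\hat P^-\preceq P\preceq\hat P^+\preceq P^+\big(B/(16\beta)\big).\tag{4}$$

Let $\bar K$ be the least power of two that is at least $K$. Algorithm $\mathbf{AL_1}$ proceeds in rounds $W=\bar K,2\bar K,4\bar K,\dots$, with $\beta_W=\log(16W^4/\delta)$. Each round uses fresh data and a halving schedule in the manner of Karnin et al. (2013).

1. Make all configurations active.
2. For $m=\bar K,\bar K/2,\dots,2$:
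   * Probe each active configuration with $B=W/m$ and $\beta=\beta_W$.
   * Let $\underline f_a$ be the largest $f(\hat P^-)$ and $\bar g_a$ the smallest $g(\hat P^+)$ obtained for $a$ in this round.
   * If $m>2$, keep the $m/2$ active configurations with the largest $\bar g_a$.
3. If some $i\in[K]$ has $\underline f_i\ge\bar g_j$ for all $j\ne i$, return $i$. Otherwise begin the next round.

**Theorem 8.** *For every goal, $\mathbf{AL_1}$ is $\delta$-correct. For every instance and every certificate $b$,*

$$\mathbb E_P\tau\le C\,|b|\,\log(|b|/\delta)\,\log^2(|b|+L).\tag{5}$$

*In particular,*

$$\mathbb E_P\tau\le C\,H\,\log(H/\delta)\,\log^5(H+L).\tag{6}$$

*Proof of $\delta$-correctness.* Call a round *clean* if all its probes satisfy (4). A round has at most $2W$ probes, so it fails to be clean with probability at most $8W^3e^{-\beta_W}=\delta/(2W)$. These probabilities sum to less than $\delta$. An answer given in a clean round satisfies $f(P_i)\ge\underline f_i\ge\bar g_j\ge g(P_j)$ for all $j\neq i$. ∎

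The time bounds are proved in Appendix C.2.

### 4.2 Empirical Likelihood Verification

To attain the exact constant, we estimate a design and then test one answer with it. This two-stage scheme follows Kiefer and Sacks (1963); see also Karnin (2016). The test statistic is a censored version of that of Agrawal et al.

Put $M=\lceil\log L\rceil$, $\zeta=L^{-1/10}$ and $m=\lceil\zeta^{-8}\rceil$. Algorithm $\mathbf{AL_2}$ goes directly to Step 4 if $(M+1)\zeta>1$.

1. Run each configuration $m$ times with captime $M$. Delete the outcomes of empirical frequency below $\zeta^2$ and renormalize, obtaining $\tilde P_a$.
2. Consider the pairs $(i,w)$ with captimes at most $M$, $\sum w_{a,\kappa}\le M$ and $\mathrm{KL}^i_{\inf}(w,\tilde P)\ge1$. Choose one that minimizes $\mathrm{cost}_{\tilde P}(w)$ to within $1/M$. If there is none, go to Step 4.
3. For each $a$ and $\kappa\le M$, make $k_{a,\kappa}=\lceil(1+1/M)Lw_{a,\kappa}\rceil+m$ fresh runs with captime $\kappa$. Let $\hat P_{a,\kappa}$ be their empirical law. Return $i$ if
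$$Z:=\inf_{Q\in\mathrm{Alt}_i}\sum_{a,\kappa}k_{a,\kappa}\mathrm{KL}(\hat P_{a,\kappa},Q_a^\kappa)\ \ge\ \log\frac2\delta+\sum_{a,\kappa}\kappa\log(k_{a,\kappa}+1).\tag{7}$$
4. Run $\mathbf{AL_1}$ with error probability $\delta/2$.

**Theorem 9.** *For every goal, $\mathbf{AL_2}$ is $\delta$-correct, satisfies (6), and has*

$$\limsup_{\delta\to0}\frac{\mathbb E_P\tau}{\log(1/\delta)}\le T^*(P)\quad\text{for every }P.$$

*It is therefore asymptotically optimal on every instance of the utility and runtime goals.*

*Proof of $\delta$-correctness.* Let $\hat p$ be the empirical law of $k$ samples from a law $p$ on $\kappa+1$ points. It takes at most $(k+1)^\kappa$ values, and each value $p'$ has probability at most $e^{-k\mathrm{KL}(p',p)}$. Hence $\mathbb E\,e^{k\mathrm{KL}(\hat p,p)}\le(k+1)^\kappa$.

Condition on Step 1. If $i$ is incorrect, then $Q=P$ is feasible in (7). By independence and Markov's inequality, (7) then has probability at most $\delta/2$. Step 4 adds at most $\delta/2$. ∎

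*Proof sketch for the time bound.* Deleting rare outcomes makes $\tilde P$ conservative: a design that is informative under $\tilde P$ is almost as informative under $P$, uniformly over the alternatives. Step 3 therefore succeeds with overwhelming probability. See Appendix C.3.

## 5 Conclusions

We determined the instance-wise time of algorithm configuration as $\delta\to0$, and gave one procedure that attains it while satisfying (6) for every $\delta$. Steps 1–3 of $\mathbf{AL_2}$ matter only for extremely small $\delta$, and we have not optimized the logarithms in (6). Our model treats distinct runs as independent. The gain from running several configurations on the same input, and the case of infinitely many configurations, remain to be studied.

## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 1

Let $f(Q_i)<g(Q_j)$, and let $\tilde Q$ agree with $Q$ up to age $M$. We modify $\tilde Q$ into an $\eta$-cover $Q'\in\mathrm{Alt}_i$.

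*Utility.* Choose $M$ with $2u(M)\le\eta(u(1)-\epsilon)$. We have $U(\tilde Q_j)-U(\tilde Q_i)>\epsilon-2u(M)$. Mix $\tilde Q_j$ with the point mass at $1$, and $\tilde Q_i$ with the point mass at $\infty$, each with weight $\eta$. The result covers $\tilde Q$, and its gap exceeds $(1-\eta)(\epsilon-2u(M))+\eta u(1)\ge\epsilon$.

*Runtime.* Choose $M>(1+\epsilon)/(\gamma\eta)$. Replace $\tilde Q_j$ by the law of $\min(T,G)$, where $T\sim\tilde Q_j$ and $G$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $1/\eta$. The result covers $\tilde Q$.

If $Q_i(T>M)\le\gamma$, then $R_\gamma(Q'_i)=R_\gamma(Q_i)$. Otherwise $R_\gamma(Q_i')\ge c_{Q_i}(M)\ge\gamma M$.

For $j$, we always have $R_{\gamma'}(Q'_j)\le\mathbb E\min(T,G)\le1/\eta$. If $Q_j(T>M)\le\gamma'$, monotonicity gives $R_{\gamma'}(Q_j')\le R_{\gamma'}(\tilde Q_j)=R_{\gamma'}(Q_j)$. Otherwise, by Jensen's inequality in $G$,

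$$R_{\gamma'}(Q'_j)\le\mathbb E\min(T,1/\eta)\le c_{Q_j}(M)\le R_{\gamma'}(Q_j).$$

Therefore $(1+\epsilon)R_{\gamma'}(Q_j')<\min\{R_\gamma(Q_i),\gamma M\}\le R_\gamma(Q_i')$. ∎

### A.2 Proof of Proposition 2

(a) View the answer of a $1/10$-correct procedure as a singleton. Each incorrect configuration is included with probability at most $1/10$.

Now let $i$ maximize $U$ in an instance $Q$. Mix $Q_i$ with the point mass at $1$ and the other laws with the point mass at $\infty$, with weight $\eta$. Then $i$ is the only correct answer, so another answer is returned by tick $n$ with probability at most $1/10$. Let $\eta\to0$ and then $n\to\infty$ to get the same bound under $Q$. The procedure is thus a screening procedure, and $\mathrm{SCR}\le\mathrm{OPT}$.

(b) In $P^{(i)}$, let configuration $i$ have runtime $\bar\kappa$ and the others $\infty$. Only $i$ is correct. Consider running $i$ five times with captime $\bar\kappa$, returning it if all five runs finish, and otherwise calling a $1/20$-correct procedure. An incorrect $i$ has utility below $1/2$, so the error probability is at most $1/32+1/20<1/10$. Hence $\mathrm{OPT}(P^{(i)})\le5\bar\kappa$.

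Run any $1/10$-correct procedure for $K\bar\kappa/4$ ticks with all runtimes infinite. At most $K/4$ configurations reach age $\bar\kappa$, and at most one is returned. So for some $i$, with probability at least $1/2$, neither happens to $i$. These transcripts have the same probability under $P^{(i)}$. Thus $\mathbb P_{P^{(i)}}(\tau>K\bar\kappa/4)\ge1/2-1/10$, which gives the claim. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Theorem 3

Fix $0<s<T^*(P)$ and an answer $i$. Let $E$ be the event that $i$ is returned and $\tau\le sL$. It suffices to prove $\mathbb P_P(E)\to0$.

Choose $\rho\in(0,1/2)$ with $s/(1-2\rho)<T^*(P)$. Choose $\eta$ with $-s\log(1-\eta)\le\rho/2$, and take $M$ from tail-insensitivity.

*Removing the tail.* The likelihood of a transcript is a product over runs of factors $Q_a(T=t)$ or $Q_a(T>t)$, and the ages $t$ sum to $\tau$. If $\tilde Q$ agrees up to age $M$ with a member of $\mathrm{Alt}_i$, then $\delta$-correctness on its cover gives

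$$\mathbb P_{\tilde Q}(E)\le(1-\eta)^{-sL}\delta\le\delta e^{\rho L/2}.\tag{8}$$

*Finitely many alternatives.* Let $\mathcal R=\{(a,t):t\le M,\ S_{a,t}>0\}$. For $x\ge0$, let $\mathcal N_x$ be the compact set of nonnegative arrays on $\mathcal R$ that have sum at most $s$ and violate each constraint (1) by at most $x$.

Take $n\in\mathcal N_0$, and let $n^0_{a,t}=S_{a,t}$ on $\mathcal R$. For small $z>0$, the design $(n+zn^0)/(1-2\rho)$ costs less than $T^*(P)$. Hence some $Q\in\mathrm{Alt}_i$ has $I(n+zn^0,Q)<1-2\rho$. For this $Q$, all coefficients $d(h_{a,t},q_{a,t})$ on $\mathcal R$ are finite. So $\{I(\cdot,Q)<1-2\rho\}$ is an open set containing $n$.

Finitely many such sets, given by $Q^1,\dots,Q^k$, cover $\mathcal N_0$. Since $\mathcal N_x$ decreases to $\mathcal N_0$, they cover $\mathcal N_x$ for some $x>0$. Let $\tilde Q^l$ have the hazards of $Q^l$ up to age $M$ and those of $P$ afterwards.

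*Change of measure.* Generate the outcomes of ticks of type $(a,t)$ from an i.i.d. Bernoulli$(h_{a,t})$ sequence. By Hoeffding's inequality, with probability tending to one, all partial sums of length at most $sL$ are within $L^{2/3}$ of their means, for all $(a,t)\in\mathcal R$.

Let $N_{a,t}$ count the ticks of type $(a,t)$, and let $D_{a,t}$ count those that finish a run. Always $N_{a,t+1}\le N_{a,t}-D_{a,t}$. On $E$ and the event above, the restriction of $N/L$ to $\mathcal R$ therefore lies in $\mathcal N_x$ for large $L$. For some $l$, the log-likelihood ratio of $P$ to $\tilde Q^l$ is then at most

$$(1-2\rho)L+O(L^{2/3})\le(1-\rho)L.$$

By (8),

$$\mathbb P_P(E)\le o(1)+e^{(1-\rho)L}\sum_{l\le k}\mathbb P_{\tilde Q^l}(E)\le o(1)+k\delta^{\rho/2}\to0.\qquad∎$$

### B.2 Proof of Proposition 4

Take $n_{1,1}=n_{2,1}=8/\Delta^2$ and $n_{2,t}=2/\Delta$ for $2\le t\le\bar\kappa$. This satisfies (1). If $U(Q_2)>U(Q_1)$, then at least one of the following holds:

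$$q_{1,1}\le\tfrac12+\tfrac{3\Delta}4,\qquad q_{2,1}\ge\tfrac12+\tfrac\Delta4,\qquad Q_2(T\le\bar\kappa\mid T>1)\ge\tfrac\Delta2 .$$

In the first two cases $I(n,Q)\ge1$ by Pinsker's inequality. In the third, $I(n,Q)\ge-(2/\Delta)\log(1-\Delta/2)\ge1$. This proves the bound on $T^*$.

Now take a single-cap procedure with finite expected time. It returns $1$ with probability at least $1-\delta$. The probability that it does so before any run of configuration 2 reaches age $\bar\kappa$ is at most $\delta$. Indeed, these transcripts are unchanged if the mass of $P_2$ at $\infty$ is moved to $\bar\kappa$, which makes answer $1$ incorrect.

Next consider raising $P_2(T=1)$ to $\frac12+2\Delta$. We have $d(\frac12,\frac12+2\Delta)\le32\Delta^2/3$. With probability tending to one, the log-likelihood ratio stays below $0.98L$ during the first $L/(11\Delta^2)$ runs of configuration 2. The probability of returning $1$ within this many runs is thus at most $\delta^{0.02}+o(1)$.

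So, with probability tending to one, at least $(1-o(1))L/(22\Delta^2)$ runs of configuration 2 are unfinished, and each has age at least $\bar\kappa$. ∎

### B.3 Proof of Lemma 5

Reversing the order exchanges $\phi_r$ and $\phi_{-r}$, so consider $\phi_r$. Let $F$ be the distribution function of $p$, and put $\psi(x)=\min\{t:x\le\theta(F(t))\}$. Let $\Theta$ have density $\sin2x$ on $[0,\pi/2]$. Then $\psi(\Theta)\sim p$ and $\psi((\Theta-r)_+)\sim q$. By data processing,

$$D_H^2(p,q)\le2\sin^2r+\int_0^{\pi/2-r}\Big(\sqrt{\sin(2x+2r)}-\sqrt{\sin2x}\Big)^2dx .$$

The integrand is at most $\min\{2r,4r^2/\sin2x\}$, and $\sin2x\ge\frac4\pi\min\{x,\frac\pi2-x\}$. The integral is therefore at most

$$2\int_0^{1}\min\{2r,\pi r^2/x\}\,dx\le4r^2+2\pi r^2\log(1/r).$$

Adding $2\sin^2r\le2r^2$ gives the claim. ∎

### B.4 Proof of Proposition 6

We use the following inequality (Yang and Barron, 1998, Lemma 4): if $p\le Vq$ pointwise, then

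$$\mathrm{KL}(p,q)\le(2+\log V)\,D_H^2(p,q).\tag{9}$$

Fix a procedure that spends expected time $B_a$ on configuration $a$ under $P$, with $\sum_aB_a\le H$. Put $\Lambda=C_0\log^3H$ for a large universal constant $C_0$.

**Claim.** *Let $Q$ be obtained by replacing $P_a$ with one of $P_a^\pm(b_a)$ for each $a$ in a set $A$. Suppose $1\le b_a\le2\Lambda H$ and $\sum_{a\in A}B_a/b_a\le2/\Lambda$. If $E$ is the event that the procedure stops with its output in a given set, then $\mathbb P_P(E)\le\mathbb P_Q(E)+3/10$.*

*Proof.* Fix $a\in A$ and drop it from the subscripts where possible. Let $n_t$ be the expected number of ticks at age $t$. By Wald's identity, $n$ satisfies (1), so $n_t/S_t$ is nonincreasing. With $t_\ell=\min J_\ell$ and $\sigma_\ell>0$,

$$B_a\ge\sum_{t\le t_\ell}n_t\ge\frac{n_{t_\ell}}{\sigma_\ell}\,c(t_\ell)\ge\frac{n_{t_\ell}}{2\sigma_\ell}\,c(2^\ell).$$

The expected number of runs that enter $J_\ell$ is thus at most $2(B_a/b_a)\nu_\ell$, where $\nu_\ell=\nu_\ell(b_a)$.

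Let $p_\ell$ and $q_\ell$ be the laws, under $P_a$ and $Q_a$, of the outcome in $J_\ell\cup\{\text{later}\}$ of a run that enters $J_\ell$. If $\nu_\ell\ge4$, Lemma 5 gives $\nu_\ell D_H^2(p_\ell,q_\ell)\le28\log\nu_\ell$. Otherwise this product is at most $2\nu_\ell$. Summing with (3),

$$\sum_\ell\nu_\ell D_H^2(p_\ell,q_\ell)\le C\log^2(2b_a).$$

Define $\tilde Q$ by replacing each $q_\ell$ with $\tilde q_\ell=(1-\eta)q_\ell+\eta p_\ell$, where $\eta=1/(100H)$. By (9) and convexity,

$$\mathrm{KL}(p_\ell,\tilde q_\ell)\le(2+\log(100H))\,D_H^2(p_\ell,q_\ell).$$

Stop the procedure after $10H$ ticks. Draw the outcome of a whole block when a run enters it, so that the transcript is a function of these draws and the procedure's own randomness. By the chain rule and data processing, the divergence between the transcripts under $P$ and $\tilde Q$ is at most

$$C\log H\,\log^2(4\Lambda H)\sum_{a\in A}\frac{B_a}{b_a}\le\frac1{50},$$

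provided $C_0$ is large enough.

Three errors remain, each at most $1/10$. Truncation loses at most $1/10$ by Markov's inequality. Passing from $P$ to $\tilde Q$ loses at most $1/10$ by Pinsker's inequality. At most $10H$ blocks are entered, so $\tilde Q$ and $Q$ can be coupled with failure probability at most $10H\eta=1/10$. This proves the claim.

*Case $H=K+K\cdot\mathrm{OPT}$.* Take a $1/10$-correct procedure with expected time at most $\mathrm{OPT}+1$. Set every $b_a=\Lambda(\mathrm{OPT}+1)$, so that $|b|=\Lambda H$.

Suppose no configuration is accepted, and let $j$ maximize $g_j^+$. Giving $j$ its fast envelope and the others their slow envelopes makes every answer except $j$ incorrect. The opposite assignment makes $j$ incorrect. By the claim, "return $j$" and "return another answer" each have probability at most $4/10$ under $P$. This is a contradiction, so (C1) holds.

*Case $H=K+\mathrm{SCR}$.* Take a screening procedure with expected time at most $H$. Set $b_a=\Lambda(B_a+1)$, so that $|b|\le2\Lambda H$.

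Suppose $i$ is neither accepted nor rejected. Giving $i$ alone its fast envelope makes it a maximizer of $g$. Giving $i$ its slow envelope and a suitable $j$ its fast envelope makes $i$ incorrect. Each change involves at most two configurations, so the claim applies. Under $P$, "omit $i$" and "include $i$" then each have probability at most $4/10$. This is a contradiction, so (C2) holds. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 7

Regard the runs at each captime as an infinite i.i.d. sequence. If $\sigma_\ell>0$, the outcomes of those that enter $J_\ell$ are i.i.d. with distribution function $F_\ell$. Apply Chernoff's bound, with a union bound over $t\le B$ and all sample sizes up to $B$. Except with probability $2B^2e^{-\beta}$,

$$N_\ell\,d(\hat F_\ell(t),F_\ell(t))\le\beta\quad\text{for all }\ell\text{ and }t .$$

By (2), this gives the two inner relations in (4).

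By Jensen's inequality, $d(p,q)\ge-2\log\cos(\theta(p)-\theta(q))\ge(\theta(p)-\theta(q))^2$. Both endpoints of the interval are therefore within angle $2\sqrt{\beta/N_\ell}$ of $F_\ell(t)$.

Let $\nu=\nu_\ell(B)$. If $\nu<16\beta$, the outer envelopes in (4) have block functions $0$ and $1$, and there is nothing to prove. By (3), this covers every block with $2^\ell>B$.

Suppose $\nu\ge16\beta$, and put $k=\lfloor B/(2c_P(2^\ell))\rfloor$. We use the multiplicative Chernoff bounds twice. The first $k$ runs take time at least $B$ with probability at most $e^{-B/(6\cdot2^\ell)}\le e^{-\nu/12}$. Fewer than $\nu/4$ of the first $k+1$ runs enter $J_\ell$ with probability at most $e^{-\nu/16}$.

Hence $N_\ell\ge\nu/4$, except with probability $2e^{-\beta}$. The angle is then at most $4\sqrt{\beta/\nu}\le2/\sqrt{\nu_\ell(B/(16\beta))}$, as required. There are at most $1+\log_2B\le B^2$ such blocks. ∎

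### C.2 Proof of the Time Bounds in Theorem 8

We show that a clean round with $W\ge64\beta_W|b|$ returns an answer. Call $a$ *settled* once it has been probed in this round with $B\ge16\beta_Wb_a$. By (4), a settled configuration has $\underline f_a\ge f_a^-$ and $\bar g_a\le g_a^+$.

Under (C1), the first stage has $B\ge W/(2K)$ and settles every configuration. The accepted one passes Step 3.

Suppose (C2) holds. A configuration probed at stage $m$ and still unsettled has $b_a>W/(16\beta_Wm)\ge4|b|/m$. There are fewer than $m/4$ of these. Hence both configurations of the last stage are settled. At each earlier stage, at least two of the $m/2$ retained configurations are settled. Every dropped configuration $k$ therefore satisfies

$$\bar g_k\le g_j^+\quad\text{for two distinct settled configurations }j.\tag{10}$$

Let $a^*$ maximize $g(P_a)$. It is not rejected. If it is never dropped, it is settled. If it is dropped, (10) gives a settled $j$ with $g_j^+\ge\bar g_{a^*}\ge g(P_{a^*})$, and this $j$ is not rejected. In either case some settled configuration $i$ is accepted.

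Every $k\ne i$ is settled or satisfies (10). Thus $\bar g_k\le\max_{j\ne i}g_j^+\le f_i^-\le\underline f_i$, and Step 3 returns an answer.

The condition on $W$ holds for all rounds from some $W_0\le C|b|\log(|b|/\delta)$ onwards. Round $W$ costs at most $2W(1+\log_2W)\log_2\bar K$. This bound grows by a factor between $2$ and $3$ per round. Each round is clean with probability at least $3/4$, independently of earlier rounds. Summing the geometric series gives $\mathbb E_P\tau\le CW_0\log W_0\log K$.

Since $K\le|b|$, this proves (5). Proposition 6 then gives (6). ∎

### C.3 Proof of the Time Bounds in Theorem 9

Steps 1–3 always cost at most $KMm+2LM^2+KM^2(m+1)\le CKLM^2$. Together with Theorem 8, this gives (6).

Now fix $P$ with $T^*(P)<\infty$, and fix $\rho>0$. Take $(i^\circ,w^\circ)$ with $\mathrm{KL}^{i^\circ}_{\inf}(w^\circ,P)\ge1$ and $\mathrm{cost}_P(w^\circ)\le T^*(P)+\rho$.

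*A stability bound.* Let $\mathrm{Ent}$ be the binary entropy. If $p\ge(1-\xi)p'$ pointwise and $0<\xi<1$, then for every $q$,

$$\mathrm{KL}(p,q)\ge(1-\xi)\,\mathrm{KL}(p',q)-\mathrm{Ent}(\xi).\tag{11}$$

To see this, write $p=(1-\xi)p'+\xi p''$. Then

$$(1-\xi)\mathrm{KL}(p',q)+\xi\mathrm{KL}(p'',q)=\mathrm{KL}(p,q)+(1-\xi)\mathrm{KL}(p',p)+\xi\mathrm{KL}(p'',p).$$

The last two terms sum to at most $\mathrm{Ent}(\xi)$, because $p'\le p/(1-\xi)$ and $p''\le p/\xi$.

*The good event.* Let $\mathcal G_1$ and $\mathcal G_3$ be the events that every empirical frequency in Step 1, respectively Step 3, is within $\zeta^3$ of its mean. By Hoeffding's inequality, they fail with total probability at most $CKM^2e^{-2L^{1/5}}$.

On $\mathcal G_1$, a retained outcome has probability at least $\zeta^2/2$, and at least $1-\zeta$ times its frequency. The deleted mass is at most $(M+1)\zeta^2\le\zeta$. Hence

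$$P_a^\kappa\ge(1-2\zeta)\tilde P_a^\kappa\qquad(\kappa\le M).\tag{12}$$

In particular, these two laws are within $2\zeta$ in total variation.

*The chosen design is cheap.* The design $w^\circ$ involves a fixed finite set of outcomes. On $\mathcal G_1$, we therefore have $\tilde P_a^\kappa\ge(1-o(1))P_a^\kappa$ for all captimes that it uses. By (11), the pair $(i^\circ,(1+\rho)w^\circ)$ is feasible in Step 2 for large $L$. The chosen design thus satisfies

$$\mathrm{cost}_P(w)\le\mathrm{cost}_{\tilde P}(w)+2\zeta M^2\le(1+\rho)(T^*(P)+\rho)+o(1).$$

Step 1, the rounding and the extra $m$ runs per captime cost $O(KM^2m)=o(L)$. The complement of $\mathcal G_1$ contributes $o(1)$ in expectation. So Steps 1–3 take expected time at most $[(1+\rho)(T^*(P)+\rho)+o(1)]L$.

*The test succeeds.* Work on $\mathcal G_1\cap\mathcal G_3$. An outcome of positive $\tilde P_a^\kappa$-probability contains a retained outcome of Step 1, so its true probability is at least $\zeta^2/2$. With (12), this gives $\hat P_{a,\kappa}\ge(1-4\zeta)\tilde P_a^\kappa$. By (11) and $\sum w_{a,\kappa}\le M$, for large $L$,

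$$Z\ge(1+1/M)\,L\,\big(1-4\zeta-M\,\mathrm{Ent}(4\zeta)\big)\ge L+\frac L{2M}.$$

The threshold in (7) is $L+O(KM^2\log L)$, so Step 3 returns.

*Step 4 is negligible.* As $b\to\infty$, the envelopes $P_a^\pm(b)$ converge to $P_a$ on each finite set of ages, by (2). Give $i^\circ$ its slow envelope and the others their fast envelopes. For large $b$, this instance has information less than $1$ under $w^\circ$, so it lies outside $\mathrm{Alt}_{i^\circ}$. Thus (C1) holds for some finite $b$.

By (5), Step 4 takes expected time $O(L\log^2L)$ once entered. It uses fresh runs and is entered with probability at most $CKM^2e^{-2L^{1/5}}$, so it contributes $o(1)$. Letting $\rho\to0$ completes the proof. ∎
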